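# MINIMAX REGRET IN EMPIRICAL BAYES ESTIMATION OF A BINOMIAL PARAMETER WITH SYMMETRIC PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A binomial parameter is to be estimated from an even number $N$ of trials and $n$ past observations. The prior is unknown apart from its symmetry about $1/2$. Liang (1989) obtained regret $O(n^{-1})$ for each fixed prior and fixed $N$. We study the minimax regret over all symmetric priors as a function of both $N$ and $n$, and find a phase transition at $N\sim2\pi^{-4}\log n\,(\log\log n)^2$. Put $\gamma=\pi^2\sqrt N/(\sqrt{2\log n}\,\log N)$. As $N\to\infty$, uniformly in $n$, the minimax regret equals $\{(1-\gamma)_++o(1)\}N\log N/(8n)$. If $\gamma\ge1+\delta$ and $N\le n^{2-\delta}$ for a fixed $\delta>0$, and $N$ is large, its exact order is $(\log n)^{3/2}/(n\sqrt N)$. Its supremum over even $N$ is asymptotic to $\log n\,(\log\log n)^3/(27\pi^4n)$.

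Key Words and Phrases: empirical Bayes, minimax regret, symmetric prior, rate of convergence, phase transition, band-limited kernel.

## 1. INTRODUCTION

Let $Y$ have probability function $b(y|p)=\binom Ny p^yq^{N-y}$, where $q=1-p$, and let $p$ be drawn from a prior $G$. Write

$$h_G(y)=\int p^yq^{N-y}dG,\quad w_G(y)=\int p^{y+1}q^{N-y}dG,\quad f_G=\tbinom Ny h_G,\quad u_G=\tbinom Ny w_G .$$

The Bayes estimator for squared error is $\varphi_G=u_G/f_G$. An estimator $\hat\varphi$ that also uses $n$ independent past observations from $f_G$ exceeds the minimum Bayes risk by its regret

$$D(G,\hat\varphi)=\sum_{y=0}^Nf_G(y)\,E\{\hat\varphi(y)-\varphi_G(y)\}^2. \tag{1.1}$$

Robbins (1956, 1964) observed that, for fixed $N$, no estimator makes (1.1) tend to zero for every $G$. Li and Yang (2026) showed that the worst-case regret caused by this lack of identification is $(3.583\ldots)^{-N}$ up to a polynomial factor. Gupta and Liang (1986) noted that symmetry of $G$ can remove the obstacle. For even $N$ and symmetric $G$, Liang (1989, Theorem 3.1) constructed an estimator with regret $O(n^{-1})$. His bound contains the factor $h_G(N/2)^{-2}$, so it is not uniform in $G$, and it does not show how the difficulty depends on $N$.

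Chen and Lei (2026) bound the regret for binomial data relative to a class of linear shrinkage rules. Exact minimax orders relative to the Bayes rule are known for Poisson and normal models. See Polyanskiy and Wu (2021), Chen and Wu (2026) for bounded normal means, and the preprint arXiv:2612.20249 for subgaussian priors. We know of no such result for the binomial model with growing $N$.

Let $\mathcal D(N,n)$ be the minimax value of (1.1) over all symmetric priors, with $N$ even, and put

$$L=\log n,\qquad \gamma=\frac{\pi^2\sqrt N}{\sqrt{2L}\,\log N}.$$

We prove that $\mathcal D(N,n)\le CN\log N/n$ for all even $N$ and all $n\ge2$. As $N\to\infty$ we obtain the sharp form

$$\mathcal D(N,n)=\frac{N\log N}{8n}\{(1-\gamma)_++o(1)\}.$$

Beyond the threshold $\gamma=1$ the regret drops. For large $N$ with $\gamma\ge1+\delta$ and $N\le n^{2-\delta}$, we show that

$$\mathcal D(N,n)\asymp\frac{L^{3/2}}{n\sqrt N}.$$

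Several ingredients come from earlier work. Our first estimator is a truncation of the ratio from which Liang (1989) starts. Regularizing a small marginal density and bounding its logarithmic slope follow Jiang and Zhang (2009). Polynomial approximation against the reciprocal of the marginal appears in Chen and Wu (2026). Lemma 2.3 uses the rounding of a phase function, familiar from proofs of the Beurling–Malliavin theorem (Mashreghi, Nazarov and Havin (2006); Jin and Zhang (2020)). Lemma 3.6 follows the method of Polyanskiy and Wu (2021), with the beta-binomial singular values of Diaconis, Khare and Saloff-Coste (2008). The scale $\sqrt{NL}$ used there also occurs in Vinayak et al. (2019).

## 2. CONSTRUCTION OF EMPIRICAL BAYES ESTIMATORS

Let $Y_1,\dots,Y_n$, $n\ge2$, be the past observations. We keep Liang's hypothesis throughout.

**Assumption A.** $N=2m\ge2$, and $G$ is symmetric about $1/2$.

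We drop the subscript $G$ when no confusion arises, and use the notation of Section 1 for finite measures as well. The letters $c,C$ denote positive absolute constants, and a subscript $\varepsilon$ or $\delta$ shows dependence on that parameter. We write $\theta=\log(p/q)$ and $p(\theta)=e^\theta/(1+e^\theta)$.

Since $\varphi(m)=1/2$ and $\varphi(N-y)=1-\varphi(y)$, it suffices to define estimators for $y<m$ and extend them by these two relations.

We have $h(x)=w(x)+w(x-1)$ and $w(m)=h(m)/2$. Hence

$$w(y)=\sum_{x=y+1}^{m-1}(-1)^{x-y-1}h(x)+\tfrac12(-1)^{m-y-1}h(m),\qquad y<m. \tag{2.1}$$

Put $f_n(x)=(2n)^{-1}\sum_j(I\{Y_j=x\}+I\{Y_j=N-x\})$. Substituting $f_n(x)/\binom Nx$ for $h(x)$ in (2.1) gives an unbiased estimator $u_n(y)$ of $u(y)$. Let $\varphi_n(y)$ be the projection of $u_n(y)/f_n(y)$ onto $[0,c_y]$, where

$$c_y=\min\{1,12(y+L)/N\}.$$

If $f_n(y)=0$, set $\varphi_n(y)=0$.

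For larger $N$ we replace (2.1), at most values of $y$, by a smoothing formula. Fix a small $\varepsilon>0$ and put $\lambda=L^{3/2}\sqrt N/n$. The rest of this section, and Lemmas 3.2–3.4, use the following condition.

**Condition B.** $\gamma\ge\varepsilon$, $\lambda\le1$, and $N$ exceeds a sufficiently large $N_\varepsilon$.

Under Condition B we have $N\le n^2$, and $L\to\infty$ and $L/N\to0$ as $N\to\infty$. Put

$$y_0=\lceil L^{3/4}N^{1/4}\rceil,\qquad L'=\log(nN^2)\le5L,\qquad V_x=x(N-x)/N,\qquad \theta_x=\log\frac{x}{N-x}.$$

Note that $y_0/L\to\infty$.

Let $G_0$ be the Beta$(\frac12,\frac12)$ law. Its marginal satisfies $f_0(x)\asymp\{(x+1)(N-x+1)\}^{-1/2}$, and its Bayes rule is $\varphi_0(x)=(x+\frac12)/(N+1)$. A bar refers to the measure $\bar G=G+\lambda G_0$. In particular $\bar f\ge1/(n\sqrt N)$.

**Lemma 2.1.** For every symmetric prior $G$ and $y_0/2\le x\le3N/4$,

$$\Big|\log\frac{\bar f(x+1)}{\bar f(x)}\Big|\le(1+2\varepsilon)\sqrt{2L'/V_x},\qquad |\bar\varphi(x)-x/N|\le C\sqrt{xL}/N .$$

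**Proof:** As a function of $\theta$, $\log b(x|p)$ is concave and nonpositive. It is maximal at $\theta_x$ and has second derivative $-Npq$. Also $|d\log(pq)/d\theta|\le1$. Therefore

$$b(x|p)\le\exp(-\tfrac12V_x\eta^2e^{-\eta})\quad\text{if }|\theta-\theta_x|\ge\eta. \tag{2.2}$$

Take $\eta=(1+\varepsilon)\sqrt{2L'/V_x}$, which tends to zero uniformly. Under $\bar G$, the posterior probability of $|\theta-\theta_x|>\eta$ given $x$ is at most $2e^{-L'}n\sqrt N=2N^{-3/2}$. This proves the second assertion.

The ratio $\bar f(x+1)/\bar f(x)$ is the posterior mean of $e^\theta(N-x)/(x+1)$. So it is at least $(1-2N^{-3/2})e^{-\eta}x/(x+1)$. The reciprocal ratio is bounded below in the same way, using the posterior given $x+1$. Since $1/x=o(\eta)$, the first assertion follows. □

Split the past observations into the first $\lfloor\varepsilon n\rfloor$ and the rest, with empirical distributions $P_1$ and $P_2$. Choose a symmetric prior $\hat G$ such that, for every interval $I$ of integers, $f_{\hat G}(I)+C_0L/n$ and $P_1(I)+C_0L/n$ are within a factor $2$ of each other. If there is none, take $\hat G=G_0$. A tilde refers to $\tilde G=\hat G+\lambda G_0$.

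**Lemma 2.2.** There are $C_0,C_1$, depending only on $\varepsilon$, such that with probability at least $1-n^{-3}$,

$$\tilde f(x)/C_1\le\bar f(x)\le C_1\tilde f(x)\quad\text{for all }y_0/2\le x\le2N/3. \tag{2.3}$$

**Proof:** There are at most $4n^4$ intervals. By Bernstein's inequality, $C_0$ can be chosen so that $G$ itself meets the requirement with the stated probability. On that event, $f_{\hat G}(I)+C_0L/n$ and $f_G(I)+C_0L/n$ are within a factor $4$.

Take $I=[x,x+\sqrt{x/L}]$. Then $\lambda f_0(I)\ge cL/n$, so $\tilde f(I)$ and $\bar f(I)$ are comparable. By Lemma 2.1, both $\tilde f$ and $\bar f$ vary by a bounded factor on $I$. □

The sequence $Q(x)=\frac12\log\{\tilde h(x)/\binom Nx\}$ is convex, because $\tilde h$ is log-convex and $\binom Nx$ is log-concave. Put

$$s_x=Q(x+1)-Q(x)=\log\frac{x+1}{N-x}+\frac12\log\frac{\tilde f(x+1)}{\tilde f(x)},\qquad \nu_x=s_x-s_{x-1}\ge0. \tag{2.4}$$

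For $y_0\le y<m$, let $R=R_y=\lceil\varepsilon\sqrt{yL}\rceil$ and define

$$M_y=\sum_{|j|<R}\nu_{y+j},\qquad \Lambda_y=\frac1\pi\sum_{|j|<R}\nu_{y+j}\log\frac R{1+|j|},$$

$$\psi(x)=\sum_{j=1}^{R-1}\nu_{y+j}(x-j)_++\sum_{j=0}^{R-1}\nu_{y-j}(-x-j)_+ .$$

At integers $|x|\le R$ we have $\psi(x)=Q(y+x)-Q(y)-s_yx$. Lemma 2.1, applied to $\hat G$, and (2.4) give

$$M_y\le(1+C\varepsilon)\sqrt{2L'/V_y}\le1,\qquad |s_y-\theta_y|\le C\sqrt{L/y}. \tag{2.5}$$

To have small variance, a smoothing kernel at $y$ should decay like $e^{-\psi}$. The next lemma achieves this decay with a bandwidth close to $\Lambda_y$.

**Lemma 2.3.** Let $A>\Lambda_y+6M_y$. There is an entire function $F$, real on the real axis and with $F(0)=1$, such that for an absolute constant $q_0$:

(a) $|F(z)|\le C(2+A|z|)^{q_0}e^{A|\operatorname{Im}z|}$ for all $z$;

(b) $|F(x)|\le C(2+A|x|)^{q_0}e^{-\psi(x)}$ for real $|x|\le R$;

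(c) $|F(z)|\ge c$ for $|\operatorname{Re}z|\le3/A$.

**Proof:** Put $U_r(z)=z/(1-iz/r)$. For $1\le t\le R$, define

$$\Phi_t^\pm(z)=\frac{iz}\pi\log\frac{t-iz}{R-iz}\pm\frac{U_R(z)-U_t(z)}2-2i\{U_t(z)+U_R(z)\}.$$

These functions are analytic and bounded on the closed upper half-plane, and vanish at $0$. In that half-plane, $|U_r'|\le1$, $|z|\le|r-iz|$ and $t/R\le|(t-iz)/(R-iz)|\le1$. Hence

$$|\operatorname{Im}(\Phi_t^\pm)'|\le\pi^{-1}\log(R/t)+6.$$

On the real axis,

$$\operatorname{Re}\Phi_t^\pm(x)=\frac x\pi\Big(\arctan\frac xt-\arctan\frac xR\Big)\pm\frac12\Big(\frac{x^3}{t^2+x^2}-\frac{x^3}{R^2+x^2}\Big)+\frac{2tx^2}{t^2+x^2}+\frac{2Rx^2}{R^2+x^2}.$$

The first term is nonnegative. The second is dominated in absolute value by the third when $|x|\le t$, and by the fourth when $|x|\ge R$. When $t\le|x|\le R$, the four terms are at least

$$\frac{|x|}2-\frac t\pi-\frac{x^2}{\pi R},\qquad \pm\frac x2-\frac t4-\frac{x^2}{4R},\qquad t,\qquad \frac{x^2}R,$$

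respectively. Thus $\operatorname{Re}\Phi_t^\pm\ge0$ on the real axis, and $\operatorname{Re}\Phi_t^\pm(x)\ge(\pm x-t)_+$ on $[-R,R]$.

Let $\Phi=\sum_{|j|<R}\nu_{y+j}\Phi^\pm_{1+|j|}$, with the sign $+$ exactly when $j>0$. Then $\operatorname{Re}\Phi\ge0$ and $|\operatorname{Im}\Phi'|<A$ in the closed upper half-plane. Moreover $\operatorname{Re}\Phi\ge\psi-1$ on $[-R,R]$.

The function $\alpha(x)=\{Ax+\operatorname{Im}\Phi(x)\}/\pi$ satisfies $\alpha(0)=0$ and $0<\alpha'<2A/\pi$. Round $\alpha$ toward zero to a multiple $\alpha_0$ of $3$, and put $g=\alpha-\alpha_0$. Then $|g(t)|\le\min(3,A|t|)$. For $\operatorname{Im}z>0$, define

$$\log F(z)=-iAz-\Phi(z)+J(z),\qquad J(z)=\int_{\mathbb R}g(t)\Big(\frac1{t-z}-\frac1t\Big)dt .$$

The boundary values of $\operatorname{Im}\log F$ are $-\pi\alpha_0$. Near a jump $a$ of $\alpha_0$, $J(z)$ equals $3\log(z-a)$ plus an analytic function. So $F$ extends by reflection to a real entire function with $F(0)=1$. Its zeros are the jumps of $\alpha_0$, which have modulus at least $3\pi/(2A)>4/A$.

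For $\sigma>0$, the function $\operatorname{Im}\{\log F(z+\sigma)-\log F(z)\}$ is bounded and harmonic, with nonpositive boundary values. It is therefore nonpositive. By the Cauchy–Riemann equations, $|F(x+it)|$ is nondecreasing in $|t|$.

For $\operatorname{Im}z\ge1/A$, splitting the integral at $|t|=|z|/2$ and $|t|=2|z|$ gives $|J(z)|\le C\log(2+A|z|)$. Also $\operatorname{Re}\Phi(x+i/A)\ge\operatorname{Re}\Phi(x)-1$. These bounds and the monotonicity prove (a) and (b).

Finally, $C-\log|F|$ is nonnegative and harmonic on $|z|<4/A$. Harnack's inequality gives $|F|\ge c$ on $|z|\le3/A$, and the monotonicity extends this to the strip in (c). □

Put

$$d=\lceil C_2L\rceil,\qquad B=B_y=\Lambda_y+C_3\varepsilon^{-1}\sqrt{L/y}.$$

The absolute constant $C_2$ is specified in the proof of Lemma 3.2. The absolute constant $C_3$ is then taken so large that $A=B-de/R$ exceeds $\Lambda_y+6M_y$. Call $y\in[y_0,m)$ *regular* if $B_y\le(1-\varepsilon)\pi$.

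For regular $y$, let

$$H(z)=F(z)\Big\{\frac{\sin(ez/R)}{ez/R}\Big\}^d,\qquad K(z)=\frac1{2\pi}\int\chi(\xi/B)e^{i\xi z}d\xi .$$

Here $\chi$ is a fixed smooth even function, equal to $1$ on $[-1-\varepsilon/2,1+\varepsilon/2]$ and supported in $[-1-\varepsilon,1+\varepsilon]$. With $s=s_y$ and $x$ an integer, define

$$k_x(\zeta)=\frac{H(x)K(\zeta-x)}{H(\zeta)},\qquad l_x=\frac12\int_{\mathbb R}\frac{e^{s(1/2+it)}k_x(\frac12+it)}{\cosh\pi t}\,dt .$$

Convergence of the integral follows from (3.5) below, and $l_x$ is real by conjugate symmetry. For $|x|\le R$, put

$$\rho_x=e^{-sx}\binom Ny\Big/\binom N{y+x}=e^{\psi(x)}\sqrt{\tilde f(y)/\tilde f(y+x)}. \tag{2.6}$$

We estimate $\bar f(y)$ and $\bar u(y)$ by

$$\hat f=\lambda f_0(y)+\sum_{|x|\le R}k_x(0)\rho_xP_2(y+x),\qquad \hat u=\lambda u_0(y)+\sum_{|x|\le R}l_x\rho_xP_2(y+x).$$

For regular $y$, let $\varphi_n^*(y)$ be the projection onto $[0,1]$ of

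$$p(s)+\frac{\hat u-p(s)\hat f}{\max\{\hat f,\ \tilde f(y)/C_1\}}.$$

For every other $y<m$, let $\varphi_n^*(y)$ be the estimator $\varphi_n(y)$ computed from the second part of the sample.

**Remark 2.1.** The estimator $\varphi_n^*$ depends only on the data and on $N,n,\varepsilon$. It need not be monotone in $y$. The procedure of Van Houwelingen (1977) can be used to make it monotone without increasing its risk.

## 3. ASYMPTOTIC OPTIMALITY

**Definition 3.1.** The minimax regret is $\mathcal D(N,n)=\inf_{\hat\varphi}\sup_GD(G,\hat\varphi)$, where $G$ ranges over all priors symmetric about $1/2$.

The estimator $Y/N$ shows that

$$\mathcal D(N,n)\le1/(4N). \tag{3.1}$$

The cost of using (2.1) at $y$ is measured by

$$\kappa(y)=\sum_{x=y+1}^m\binom Ny\Big/\binom Nx .$$

The ratio $\binom N{m-i}/\binom N{m-i+1}$ is at most $e^{-2(2i-1)/(N+1)}$. Hence, with $z=m-y$,

$$\kappa(y)\le\int_0^ze^{-2(z^2-t^2)/(N+1)}dt\le\min\Big\{z,\frac{N+1}{2z}\Big\}. \tag{3.2}$$

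The integral is $(1+o(1))N/(4z)$ when $N\to\infty$ and $z/\sqrt N\to\infty$. The terms with $z\le\sqrt N\log N$ sum to $O(N\log\log N)$. Consequently, uniformly over $a$ and over sets $\mathcal S$ with $|\mathcal S|\le N^a$,

$$\sum_{y\in\mathcal S}\kappa(y)\le\tfrac14N\log N\,\{(a-\tfrac12)_++o(1)\}. \tag{3.3}$$

From (3.2) and the recursion $\kappa(y)=(y+1)\{1+\kappa(y+1)\}/(N-y)$, we also get

$$\kappa(y)\le C(y+1)/(m-y). \tag{3.4}$$

**Lemma 3.1.** If $N\le n^2$, $0<\varepsilon\le1/2$ and $y<m$, then

$$2f(y)E\{\varphi_n(y)-\varphi(y)\}^2\le\{(1-\varepsilon)^{-2}\kappa(y)+C\varepsilon^{-2}c_y\}/n .$$

**Proof:** If $f(y)<n^{-3}$, the left side is at most $2/(nN)$, which suffices. Suppose $f(y)\ge n^{-3}$. For $p\ge(2y+10L)/N$ we have $b(y|p)\le2^ye^{-Np/2}\le n^{-5}$. It follows that $\varphi(y)\le c_y$.

The variable $u_n(y)-\varphi(y)f_n(y)$ is an average of $n$ independent centered terms. Since $h$ is convex and symmetric, $h(x)\le h(y)$ for $y\le x\le m$. Thus each term has second moment at most

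$$\frac12\Big\{\varphi(y)^2f(y)+\sum_{x=y+1}^m\binom Ny^2\binom Nx^{-2}f(x)\Big\}\le\frac{f(y)}2\{c_y^2+\kappa(y)\}.$$

This bounds the contribution of the event $f_n(y)\ge(1-\varepsilon)f(y)$. The complementary event has probability at most $e^{-\varepsilon^2nf(y)}$, and the error there is at most $c_y$. Now use $f(y)e^{-\varepsilon^2nf(y)}\le1/(\varepsilon^2n)$. □

**Lemma 3.2.** Assume Condition B, and condition on a first subsample for which (2.3) holds. For every regular $y$,

$$f(y)E\{\varphi_n^*(y)-\bar\varphi(y)\}^2\le C_\varepsilon\,\frac yN\,\frac{B_y^3}n .$$

**Proof:** Put $\beta=(1-\varepsilon^2)\pi$, so that $(1+\varepsilon)B\le\beta<\pi$. Integration by parts gives

$$|K(z)|\le C_\varepsilon B(1+B|z|)^{-q_0-2}e^{(1+\varepsilon)B|\operatorname{Im}z|}.$$

On the strip $|\operatorname{Re}z|\le3/B$ we have $|H(z)|\ge c$. This follows from Lemma 2.3(c), the inequality $|\sin z/z|\ge|\sin(\operatorname{Re}z)/\operatorname{Re}z|$, and $e|\operatorname{Re}z|/R\le3/d$. Cauchy's estimate on discs of radius $1/B$ now gives, for $0\le\operatorname{Re}\zeta\le1/2$,

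$$|k_x(\zeta)|+\frac{|k_x'(\zeta)|}B\le\frac{C_\varepsilon B\,e^{\beta|\operatorname{Im}\zeta|}}{(1+B|x|)^2}\times\begin{cases}e^{-\psi(x)},&|x|\le R,\\ \{R/(e|x|)\}^d,&|x|>R.\end{cases} \tag{3.5}$$

By Poisson summation, $\sum_{x\in\mathbb Z}e^{i\xi x}K(\zeta-x)=e^{i\xi\zeta}$ for $\xi$ in a neighborhood of $[-B,B]$. If $T$ is a polynomial, then $HT$ is the Fourier transform of a distribution supported in $[-B,B]$, by the Paley–Wiener–Schwartz theorem. Hence

$$T(\zeta)=\sum_{x\in\mathbb Z}k_x(\zeta)T(x). \tag{3.6}$$

We also use the Fourier transform of the hyperbolic secant, in the form

$$p(\theta)=\frac12\int_{\mathbb R}\frac{e^{\theta(1/2+it)}}{\cosh\pi t}\,dt. \tag{3.7}$$

*Bias.* We claim that, for all $p\in[0,1]$,

$$\Big|\sum_{|x|\le R}k_x(0)\rho_xb(y+x|p)-b(y|p)\Big|+\Big|\sum_{|x|\le R}l_x\rho_xb(y+x|p)-p\,b(y|p)\Big|\le n^{-4}. \tag{3.8}$$

Put $\eta=\theta-s$. By (2.2) and (2.5), there is an absolute $C_4$ such that $|\eta|\ge C_4\sqrt{L/y}$ implies $b(y+x|p)\le n^{-10}$ for all $|x|\le R$. By (2.6), (3.5) and $n^{-2}\le\tilde f\le2$, the coefficients in (3.8) have absolute sum at most $C_\varepsilon n$. This proves (3.8) for such $\eta$.

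For the remaining $\eta$, use $\rho_xb(y+x|p)=b(y|p)e^{\eta x}$. Let $T$ be the Taylor polynomial of $e^{\eta z}$ of degree $d$. Then

$$|e^{\eta z}-T(z)|\le e^{-d+e|\eta z|}\quad(z\in\mathbb C),\qquad |T(x)|\le e^{|\eta|R}(|x|/R)^d\quad(|x|>R).$$

Here $|\eta|R\le C_4L$ and $e|\eta|\le\beta$. Take $C_2=eC_4+5$. Then (3.5) and (3.6) give

$$\Big|\sum_{|x|\le R}k_x(\zeta)e^{\eta x}-e^{\eta\zeta}\Big|\le C_\varepsilon n^{-5}e^{\beta|\operatorname{Im}\zeta|}.$$

Apply this at $\zeta=0$, and integrate it along $\operatorname{Re}\zeta=1/2$ as in (3.7). This completes the proof of (3.8). So $\hat f$ and $\hat u$ have biases at most $n^{-4}$ as estimators of $\bar f(y)$ and $\bar u(y)$.

*Variance.* By (3.7), $l_x-p(s)k_x(0)$ is obtained from the integral defining $l_x$ on replacing $k_x(\frac12+it)$ by $k_x(\frac12+it)-k_x(0)$. Since $e^s\le Cy/N$, the derivative bound in (3.5) yields

$$|l_x-p(s)k_x(0)|\le C_\varepsilon\sqrt{y/N}\,B^2(1+B|x|)^{-2}e^{-\psi(x)}.$$

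By (2.3) and (2.6), $\rho_x^2f(y+x)\le C_\varepsilon\bar f(y)e^{2\psi(x)}$. Summing over $x$, we get

$$\operatorname{Var}\hat f\le C_\varepsilon\bar f(y)\frac Bn,\qquad \operatorname{Var}\{\hat u-p(s)\hat f\}\le C_\varepsilon\bar f(y)\frac yN\frac{B^3}n .$$

The squared biases are smaller than these bounds.

*The ratio.* Let $f^*=\max\{\hat f,\tilde f(y)/C_1\}$. By (2.3), $f^*\ge\bar f(y)/C_1^2$ and $|f^*-\bar f(y)|\le|\hat f-\bar f(y)|$. Before projection, the error of the estimator relative to $\bar\varphi(y)$ is

$$\frac{\{\hat u-p(s)\hat f\}-\{\bar u(y)-p(s)\bar f(y)\}}{f^*}+\{\bar\varphi(y)-p(s)\}\frac{\bar f(y)-f^*}{f^*}.$$

Lemma 2.1 and (2.5) give $\{\bar\varphi(y)-p(s)\}^2\le CyL/N^2\le C(y/N)B^2$. Since $f\le\bar f$, the lemma follows. □

**Lemma 3.3.** Under Condition B,

$$\sum_{y_0\le y<m}f(y)\{\bar\varphi(y)-\varphi(y)\}^2\le C\lambda/N .$$

**Proof:** We may assume that $G$ is not carried by $\{0,1\}$, since otherwise the sum is zero. Put $r=w/w_0$. Then

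$$f(y)\{\varphi(y)-\varphi_0(y)\}=f_0(y)\varphi_0(y)\{1-\varphi_0(y)\}\{r(y)-r(y-1)\}.$$

Suppressing the argument $y$ except in $r$, we also have

$$\bar\varphi-\varphi=\frac{\lambda f_0(\varphi_0-\varphi)}{\bar f},\qquad \bar\varphi=\frac{f_0\varphi_0\{\lambda+r(y)\}}{\bar f},\qquad 1-\bar\varphi=\frac{f_0(1-\varphi_0)\{\lambda+r(y-1)\}}{\bar f}.$$

With $g=\lambda r/(\lambda+r)\in[0,\lambda]$, these identities give

$$f(\bar\varphi-\varphi)^2=f_0\bar\varphi(1-\bar\varphi)\,(\varphi-\varphi_0)\{g(y)-g(y-1)\}.$$

The product of the last two factors is nonnegative, and $f_0\bar\varphi\le C/N$ by Lemma 2.1. Both $\varphi$ and $\varphi_0$ are nondecreasing with values in $[0,1]$. Summation by parts therefore bounds $\sum_y(\varphi-\varphi_0)\{g(y)-g(y-1)\}$ by $4\lambda$. □

**Lemma 3.4.** Assume Condition B, and let $\mathcal S$ be the set of irregular $y$ with $(1-\varepsilon)m<y<m$. For every value of the first subsample:

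(a) $\sum_{y_0\le y<m}(y/N)B_y^3\le C_\varepsilon L^{3/2}/\sqrt N$;

(b) $|\mathcal S|\le N^{1-\gamma/2+C\varepsilon}$ if $\gamma\le10$, and $\mathcal S$ is empty if $\gamma>10$.

**Proof:** By (2.4) and Lemma 2.1, the sum of $\nu_x$ over the part of any interval $(X,2X]$ that lies in $(y_0/2,2N/3]$ is at most $C$.

(a) Hölder's inequality and (2.5) give

$$\frac yN\Lambda_y^3\le C\frac LN\sum_{|j|<R_y}\nu_{y+j}\log^3\frac{R_y}{1+|j|}.$$

Sum over $y$. A given $\nu_x$ occurs only for $y\asymp x$, and its logarithmic coefficients sum to at most $C\sqrt{xL}$. Dyadic summation bounds the total by

$$C\frac LN\sum_x\nu_x\sqrt{xL}\le C\frac{L^{3/2}}{\sqrt N}.$$

The sum $\sum_y(y/N)(L/y)^{3/2}$ obeys the same bound.

(b) For $(1-\varepsilon)m<y<m$, (2.5) gives $M_y\le M:=(1+C\varepsilon)\sqrt{8L'/N}$. By convexity of the exponential,

$$e^{\pi\Lambda_y/M}\le1+\sum_{|j|<R_y}\frac{\nu_{y+j}}M\,\frac{R_y}{1+|j|}.$$

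Since $R_y/M\le CN$, the sum of the right side over these $y$ is at most $CN\log N$. On $\mathcal S$ we have $\Lambda_y\ge(1-2\varepsilon)\pi$. Hence

$$|\mathcal S|\le CN\log N\,\exp\Big\{-(1-C\varepsilon)\frac\gamma2\sqrt{L/L'}\,\log N\Big\}.$$

If $\gamma\le10$, then $\log N=o(L)$ and so $L'/L\to1$. If $\gamma>10$, then $L'\le5L$ makes the bound less than one. □

The next two lemmas give the lower bounds.

**Lemma 3.5.** Fix $0<\gamma_1<\gamma_0<1$. As $N\to\infty$, uniformly over $n$ with $\gamma\le\gamma_1$,

$$\mathcal D(N,n)\ge(1-\gamma_0-o(1))\,\frac{N\log N}{8n}.$$

**Proof:** Put

$$\tau=\frac{\pi^2}{\gamma_0\log N},\qquad k=\lfloor N/\log^4N\rfloor,\qquad W=\lfloor kN^{-\gamma_0/2}\rfloor .$$

*An interpolation formula.* The map $\zeta\mapsto(4\tau/\pi)\arctan\zeta$ takes the unit disc onto the strip $|\operatorname{Re}\theta|<\tau$. Let $\vartheta_j$ be the image of $j/N^3$, for $|j|\le k$. For real $|\xi|\le\pi$, the preimage of $i\xi$ has modulus at most

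$$\tanh\{\pi^2/(4\tau)\}\le1-N^{-\gamma_0/2}.$$

For real $x$, the function $\exp\{(4\tau x/\pi)\arctan\zeta\}$ is bounded by $e^{\tau|x|}$ on the disc. Interpolate it by a polynomial at the nodes $j/N^3$, and evaluate at the preimage of $i\xi$. Hermite's remainder formula gives

$$\Big|e^{i\xi x}-\sum_j\ell_j(\xi)e^{\vartheta_jx}\Big|\le Ne^{\tau|x|}\Big(\frac{1-N^{-\gamma_0/2}+N^{-2}}{1-N^{-2}}\Big)^{2k+1}\le CNe^{-2W+\tau|x|}.$$

The Lagrange coefficients do not depend on $x$ and satisfy $|\ell_j|\le(2N^3)^{2k}\le N^{7k}$.

Let $v$ be an even real function on $\mathbb Z+\frac12$ that vanishes for $|x|>W$ and satisfies $|v|\le1$. Apply the last display to its Fourier inversion integral over $[-\pi,\pi]$. Then take real parts and symmetrize. We obtain real numbers $a_j(v)=a_{-j}(v)$, linear in $v$, with $|a_j(v)|\le N^{7k+1}$ and

$$\Big|\sum_ja_j(v)e^{\vartheta_jx}-v(x)\Big|\le e^{-W+\tau|x|},\qquad x\in\mathbb Z+\tfrac12. \tag{3.9}$$

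*A family of priors.* Let $t$ be an even function on $\mathbb Z+\frac12$, vanishing for $|x|>W$, whose $W$ free coordinates lie in $[-a,a]$, where $a=N^{-8k}$. Define

$$\mu_t=\sum_{|j|\le k}\Big\{\frac1{2k+1}+a_j(t)\Big\}\delta_{\vartheta_j}+e^{-W}(\delta_{2\tau}+\delta_{-2\tau}),\qquad \omega_t(x)=\int e^{\theta x}d\mu_t(\theta).$$

Uniformly in $t$, each mass of $\mu_t$ is $1+o(1)$ times the corresponding mass of $\mu_0$. Also $\omega_t(x)=1+o(1)$ for $|x|\le W+1$. Since $\omega_0(x)\ge e^{-W+2\tau|x|}$, the error in (3.9) is at most $e^{-W/2}\sqrt{\omega_0(x)}$.

Let $G_t$ be the symmetric prior under which $\theta$ has law $Z_t^{-1}\cosh^{N+1}(\theta/2)\,d\mu_t(\theta)$. Put

$$b_j=2^{-N}\binom N{m+j},\qquad \Omega_t(j)=\omega_t(j+\tfrac12)+\omega_t(j-\tfrac12).$$

Direct substitution gives

$$f_t(m+j)=\frac{b_j\Omega_t(j)}{2Z_t},\qquad \varphi_t(m+j)=\frac{\omega_t(j+\frac12)}{\Omega_t(j)}.$$

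Here $Z_t=(1+o(1))Z_0$ and $Z_0\le2+e^{(N+1)\tau^2/2}$. On the other hand, $L=(\gamma_0/\gamma)^2N\tau^2/2$. Thus, for some $c'>0$ depending on $\gamma_0$ and $\gamma_1$,

$$n/Z_0\ge\exp(c'N/\log^2N). \tag{3.10}$$

*The error at one point.* Fix an integer $z$ with $\sqrt N\log N\le z\le W/2$, and put $S_j=\sum_{i=1}^j1/b_i$, with $S_0=0$. For $1\le i\le z$ we have $b_i/b_{i-1}\ge1-(4+o(1))z/N$. Comparison with a geometric series gives

$$b_zS_z\ge(1-o(1))\frac N{4z}\to\infty. \tag{3.11}$$

Also $\log S_z=O(W^2/N+\log N)$ and $b_WS_z\le z\,e^{-2(W^2-z^2)/(N+1)}$. Hence both $b_W$ and $e^{-W}$ are $o(1/S_z)$.

Choose the direction

$$v\big(\pm(j+\tfrac12)\big)=(-1)^jS_{\min(j,z)}/S_z,\qquad 0\le j<W.$$

By (3.9) and (3.11), the directional derivative in $t$ satisfies

$$\partial_v\varphi_t(m+z)=(-1)^z\{\tfrac12+o(1)\}.$$

For $j\ge0$, the sum $v(j+\frac12)+v(j-\frac12)$ equals $(-1)^j/(b_jS_z)$ if $1\le j\le z$, equals $\pm1$ if $j=W$, and vanishes otherwise. A variance is at most a second moment. So the Fisher information of one observation in direction $v$ satisfies

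$$I_t(v)\le\sum_{|j|\le m}\frac{b_j\{\partial_v\Omega_t(j)\}^2}{2Z_t\Omega_t(j)}\le\frac{1+o(1)}{2Z_0}\Big(\sqrt{S_z^{-1}+b_W}+Ce^{-W/2}\Big)^2=\frac{1+o(1)}{2Z_0S_z}.$$

Give the coordinates of $t$ independent densities $a^{-1}\cos^2\{\pi t_i/(2a)\}$ on $[-a,a]$. The Fisher information of this law in direction $v$ is at most $\pi^2W/a^2=\exp\{O(N/\log^3N)\}$. By (3.10), this is $o(n/(Z_0S_z))$.

The van Trees inequality (Gill and Levit (1995)) states that, for any estimator and with $E$ averaging also over $t$,

$$E\{\hat\varphi(m+z)-\varphi_t(m+z)\}^2\ge\frac{\{E\,\partial_v\varphi_t(m+z)\}^2}{nEI_t(v)+\pi^2W/a^2}.$$

The right side is at least $(1-o(1))Z_0S_z/(2n)$. The same bound holds at $m-z$, and $f_t(m\pm z)=(1+o(1))b_z/Z_0$.

The law of $t$ does not depend on $z$, and all the estimates are uniform in $z$. Summing and using (3.11), we obtain

$$n\mathcal D(N,n)\ge(1-o(1))\sum_{\sqrt N\log N\le z\le W/2}\frac N{4z}=(1-\gamma_0-o(1))\frac{N\log N}8 .\qquad\square$$

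**Lemma 3.6.** Fix $0<\delta<1$. If $\gamma\ge1$, $N\le n^{2-\delta}$ and $N\ge N_\delta$, then $\mathcal D(N,n)\ge c_\delta L^{3/2}/(n\sqrt N)$.

**Proof:** Let $T_j$ be the Chebyshev polynomials. The functions $\pi_j(p)=\sqrt2\,T_j(2p-1)$, $j\ge1$, are orthonormal and centered under $G_0$. Write $E_0$ for expectation under $G_0$ and $\|\cdot\|$ for the norm of $\ell^2(f_0)$. Put $r_j(y)=E_0\{\pi_j(p)\mid y\}$.

Conditional expectation given $y$, and conditional expectation given $p$, both preserve the degree of a polynomial of degree $j\le N$. They multiply its leading coefficient by $\prod_{i=1}^j(N+i)^{-1}$ and $\prod_{i=1}^j(N+1-i)$, respectively. Hence the $r_j$ are orthogonal, and

$$\sigma_j^2:=\|r_j\|^2=\prod_{i=1}^j\frac{N+1-i}{N+i}\ge e^{-2j^2/N}\qquad(j\le N/2).$$

Integrate by parts against the beta posterior, and use $(1-x^2)T_j'=\frac j2(T_{j-1}-T_{j+1})$. For $j\ge2$ this gives

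$$\Gamma_j(y):=E_0[\{p-\varphi_0(y)\}\pi_j(p)\mid y]=\frac{E_0\{pq\,\pi_j'(p)\mid y\}}{N+1}=\frac{j\{r_{j-1}(y)-r_{j+1}(y)\}}{4(N+1)}.$$

Let $k=\lfloor\sqrt{\delta NL/32}\rfloor$, which is $o(N)$. Let $\mathcal J$ be the set of multiples of $4$ in $[k,2k]$. For $j\in\mathcal J$, the $\Gamma_j$ are orthogonal, $\|\Gamma_j\|/\sigma_j\asymp k/N$, and $\sigma_j^{-1}\le n^{\delta/8}$.

For a small absolute constant $a$ and signs $\xi\in\{\pm1\}^{\mathcal J}$, put

$$g_\xi=\frac a{\sqrt n}\sum_{j\in\mathcal J}\frac{\xi_j\pi_j}{\sigma_j},\qquad \Gamma_\xi=\frac a{\sqrt n}\sum_{j\in\mathcal J}\frac{\xi_j\Gamma_j}{\sigma_j}.$$

By the inequality of Salem and Zygmund (1954), a cosine polynomial of degree at most $2k$ with coefficients $\xi_j\alpha_j$ has supremum at most $C(\log k\sum\alpha_j^2)^{1/2}$ for at least half of all sign choices. Since $k\le n^{1-\delta/2}\sqrt L$, these choices satisfy

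$$\sup|g_\xi|\le Cn^{-1/2+\delta/8}\sqrt{k\log k}=o(1).$$

A Hamming ball of radius $|\mathcal J|/4$ contains at most a fraction $e^{-|\mathcal J|/8}$ of all sign vectors. We can therefore select $e^{c|\mathcal J|}$ of these choices with mutual distances at least $|\mathcal J|/4$.

For each selected $\xi$, the measure $G_\xi=(1+g_\xi)G_0$ is a symmetric prior. It satisfies

$$f_\xi=(1+o(1))f_0,\qquad \chi^2(f_\xi,f_0)=\frac{a^2|\mathcal J|}n,\qquad \varphi_\xi-\varphi_0=\frac{\Gamma_\xi}{1+E_0(g_\xi\mid y)}.$$

Both $\|\Gamma_\xi\|^2$ and $\|\Gamma_\xi-\Gamma_{\xi'}\|^2$, for distinct selected $\xi,\xi'$, are of order $a^2k^3/(nN^2)$. Hence

$$\|\varphi_\xi-\varphi_{\xi'}\|^2\ge ca^2k^3/(nN^2).$$

The Kullback–Leibler divergence of $f_\xi^{\otimes n}$ from $f_0^{\otimes n}$ is at most $a^2|\mathcal J|$. For small $a$, Fano's inequality gives $\mathcal D(N,n)\ge ck^3/(nN^2)$, as required. □

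We can now state and prove the main theorem.

**Theorem 3.1.** Let $N$ be even, $n\ge2$, and $\gamma=\pi^2\sqrt N/(\sqrt{2\log n}\,\log N)$.

(a) For all such $N$ and $n$, $\mathcal D(N,n)\le CN\log N/n$.

(b) As $N\to\infty$, uniformly in $n$,

$$\mathcal D(N,n)=\frac{N\log N}{8n}\{(1-\gamma)_++o(1)\}.$$

(c) Let $0<\delta<1$. If $\gamma\ge1+\delta$ and $N\ge N_\delta$, then

$$\mathcal D(N,n)\le C_\delta\frac{(\log n)^{3/2}}{n\sqrt N}.$$

If in addition $N\le n^{2-\delta}$, the reverse inequality holds with a constant $c_\delta>0$.

**Proof:** Part (a) follows from Lemma 3.1 and (3.2) when $N\le n^2$, and from (3.1) otherwise.

The lower bound in (c) is Lemma 3.6. For the lower bound in (b), apply Lemma 3.5 to the finitely many pairs $(\gamma_1,\gamma_0)=(i\varepsilon,(i+1)\varepsilon)$ with $i\ge1$ and $\gamma_0<1$. Then let $\varepsilon\to0$.

For the upper bounds, fix a small $\varepsilon$ and let $N$ be large. There are three cases.

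*Case 1: $\gamma<\varepsilon$.* Then $N\le n^2$. Lemma 3.1 and (3.3) give

$$nD(G,\varphi_n)\le(1+C\varepsilon)N\log N/8 .$$

*Case 2: $\gamma\ge\varepsilon$ and $\lambda>1$.* Then (3.1) gives $n\mathcal D(N,n)\le L^{3/2}/\sqrt N$.

*Case 3: Condition B holds.* We use $\varphi_n^*$. The failure of (2.3) contributes at most $n^{-3}$ to the regret. Condition on a first subsample for which (2.3) holds.

The regular points contribute at most $C_\varepsilon L^{3/2}/(n\sqrt N)$, by Lemmas 3.2, 3.3 and 3.4(a).

At the other points we apply Lemma 3.1 to the second subsample. Its size is at least $(1-\varepsilon)n\ge\sqrt N$. By (3.4), the points $y<y_0$ contribute at most $C_\varepsilon y_0^2/(nN)\le C_\varepsilon L^{3/2}/(n\sqrt N)$.

At an irregular $y\ge y_0$ we have $B_y\ge1$, so $c_y\le C(y/N)B_y^3$. If also $y\notin\mathcal S$, then (3.4) gives $\kappa(y)\le C_\varepsilon(y/N)B_y^3$. Using Lemma 3.4(a) once more, we conclude that

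$$nD(G,\varphi_n^*)\le(1+C\varepsilon)\,E\sum_{y\in\mathcal S}\kappa(y)+C_\varepsilon\frac{L^{3/2}}{\sqrt N}. \tag{3.12}$$

It remains to evaluate these bounds. Note that

$$\frac{L^{3/2}}{\sqrt N}=N\Big(\frac{\pi^2}{\sqrt2\,\gamma\log N}\Big)^3. \tag{3.13}$$

For $\gamma\ge\varepsilon$ this is $o(N\log N)$. By Lemma 3.4(b) and (3.3), the sum in (3.12) is at most $\frac18N\log N\{(1-\gamma)_++C\varepsilon\}$. Letting $\varepsilon\to0$ in the three cases proves the upper bound in (b).

For (c), choose $\varepsilon$ small in terms of $\delta$, so that Case 1 does not occur. If $\gamma>10$, the set $\mathcal S$ is empty. If $1+\delta\le\gamma\le10$, then $|\mathcal S|\le N^{1/2-\delta/4}$, and $\kappa\le C\sqrt N$ by (3.2). The sum in (3.12) is then at most $CN^{1-\delta/4}$, which is negligible compared with (3.13). □

**Corollary 3.1.** As $n\to\infty$,

$$\sup_{N\text{ even}}\mathcal D(N,n)\sim\frac{\log n\,(\log\log n)^3}{27\pi^4\,n}.$$

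The supremum is attained asymptotically when $N\sim\frac89\pi^{-4}\log n\,(\log\log n)^2$.

**Proof:** If $N\le L$, Theorem 3.1(a) gives $n\mathcal D(N,n)\le CL\log L$. If $N>L$ and $\gamma\ge2$, part (c) gives $n\mathcal D(N,n)\le CL$. If $N>L$ and $\gamma<2$, then $\log N\sim\log L$, and part (b) becomes

$$n\mathcal D(N,n)=\frac{L\log^3L}{4\pi^4}\{\gamma^2(1-\gamma)_++o(1)\}.$$

The maximum of $\gamma^2(1-\gamma)_+$ is $4/27$, attained at $\gamma=2/3$. □

**Remark 3.1.** Part (a) of the theorem gives Liang's rate with a constant that does not depend on the prior. For fixed $N$, the order $n^{-1}$ is optimal. To see this, apply the van Trees inequality at $y=N$ to the priors $(1-t)\delta_{1/2}+t(\delta_0+\delta_1)/2$, $\frac14\le t\le\frac34$. Their Fisher information is bounded, and $\varphi_t(N)$ has a positive derivative in $t$.

**Remark 3.2.** The theorem does not give the exact order in the critical window $\gamma=1+o(1)$, where part (b) yields only $o(N\log N/n)$. Nor does it give the exact order when $N\ge n^{2-o(1)}$. By (3.1), the lower bound in (c) cannot extend to $N\ge n^2$.
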